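# Exponential slowdown of a multiplicative Schwarz method for variational inequalities by a second coarse correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the coarse problem is solved once per sweep, the two-level multiplicative Schwarz method for obstacle problems converges at a rate that depends only on $H/h$ and $H/\delta$. This paper asks what happens when it is solved more often. We consider the Laplacian on a uniformly meshed square, the constraint $v\ge0$, and four colors of subdomains, each visited once per sweep. For fixed $H/h$ and $H/\delta$, one extra exact coarse solve between two colors can raise the number of sweeps needed to halve the energy error from $O(1)$ to at least $\exp(cH^{-2})$. The load and the initial guess in this example depend on the mesh. We also give a convergence theory that is valid for every order of the subspaces. For one obstacle it yields an $O(1/n)$ estimate, which the example shows to be sharp up to logarithms, and a linear rate for multilevel nodal relaxation in any order. For one or two obstacles, the usual two-level rate is restored if each correction may use only a fixed fraction of the distance to the obstacles.

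**Key words.** domain decomposition, variational inequalities, obstacle problems, coarse correction, ordering of subspaces

**AMS subject classifications.** 65N55, 65N30, 65K15

## 1. Introduction

A multiplicative Schwarz method is specified by a family of subspaces and by the order in which they are visited. For linear elliptic problems the order is of secondary importance. The rate is controlled by the constants of the additive method and the length of the sweep [6], so a subspace can be moved or repeated with little risk. Since the coarse problem is small, it is tempting to solve it again after each group of subdomains.

For obstacle problems, Badea, Tai, and Wang [3] proved a linear rate for the sweep consisting of one coarse correction followed by the subdomain corrections. Their proof rests on a stable decomposition that must remain feasible after arbitrary earlier corrections in the sweep. Unlike the hypothesis for the additive method, this one depends on the order. It is natural to ask whether the dependence is real. In particular, can an additional coarse correction, which can only lower the energy, do any harm?

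The main objective of this paper is to show that it can. On a standard four-color decomposition of the unit square, insert a second exact coarse solve between any two colors. Theorem 5.1 gives a load and an initial guess for which at least
$$\tfrac14\,3^{1/(4H^2)}-1$$
sweeps are needed to halve the error, in energy or in the maximum norm. This is a worst-case result over all loads, which is the class covered by [3]. The load is rough and finely tuned, and we make no claim about fixed smooth data.

We then determine what can be proved without any hypothesis on the order. With one obstacle, the sweep contracts at the expected rate if all subspaces after the first are closed under taking positive parts. Subdomain spaces and spans of single nodal functions have this property, and the coarse space does not. For general subspaces an $O(1/n)$ estimate remains. Finally, a small change of the local constraints gives a linear rate for every order, with one or two obstacles.

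A brief account of related work follows. Additive methods are analyzed in [12, 8] and randomly ordered methods in [7]. Tai's constraint decomposition method [11] fixes all local constraints at the start of a sweep, and so avoids the difficulty studied here. Badea [1, 2] extended the sequential theory to multilevel methods. Park [9] recently obtained an identity for the contraction factor of successive subspace correction, conditions for sublinear convergence, and sharp multigrid bounds. He also notes that, for overlapping subspaces, the contraction factor can exceed that of the linear method.

To our knowledge, the multilevel bounds for exact local problems all treat one level after another, and no loss of scalability through a repeated subspace was known. Theorem 4.2 allows the levels to be mixed arbitrarily when there is one obstacle, as in Griebel's view of linear multigrid [5].

Our example is in the spirit of the slow augmenting path sequences in network flows [4]. For unconstrained quadratic problems, the gap between cyclic and random coordinate descent is polynomial [10]. Our remedy is the fraction-to-the-boundary rule of interior point methods; see also the relative interior rule of [13].

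Section 2 describes the algorithm, section 3 states the abstract estimates, and section 4 applies them. Section 5 contains the lower bounds. The abstract theorem is proved in section 6.

## 2. Algorithm description

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded polyhedral domain with a quasi-uniform simplicial mesh of size $h$. Let $V=S_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions. Inequalities, minima, and the parts $v^\pm=\max(\pm v,0)$ are understood at the nodes. We use the norm
$$\|v\|^2=h^{d-2}\sum_{\text{edges }\{x,y\}}(v(x)-v(y))^2,$$
which is uniformly equivalent to the $H^1$ seminorm $|v|_1$. Its dual norm is $\|\cdot\|_*$. The problem is
$$\min_{v\in K}F(v),\qquad K=\{v\in V:\alpha\le v\le\beta\}\neq\emptyset. \tag{2.1}$$
The obstacles may take infinite values. We speak of *one obstacle* if $\beta\equiv+\infty$.

A *sweep* is a list $W_1,\dots,W_m$ of subspaces of $V$, with repetitions allowed.

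**Algorithm 1.** Fix $\theta\in(0,1]$. Given $u^n\in K$, put $w_0=u^n$. For $i=1,\dots,m$, compute
$$e_i=\arg\min\{F(w_{i-1}+v):\ v\in W_i,\ w_{i-1}+\theta^{-1}v\in K\} \tag{2.2}$$
and put $w_i=w_{i-1}+e_i$. Then set $u^{n+1}=w_m$.

For $\theta=1$ this is Algorithm 2 of [3]. For $\theta<1$, a correction may cover at most the fraction $\theta$ of the current distance to either obstacle. All $w_i$ belong to $K$.

## 3. An abstract theory of convergence

Assume that $F$ is differentiable and that, for some $0<\kappa\le L$ and all $v,w\in V$,
$$\langle F'(v)-F'(w),v-w\rangle\ge\kappa\|v-w\|^2,\qquad \|F'(v)-F'(w)\|_*\le L\|v-w\|. \tag{3.1}$$
Let $u$ be the solution of (2.1), and write $E_n=F(u^n)-F(u)$. Then $\|u^n-u\|^2\le 2E_n/\kappa$.

*Assumption 1.* Every $r\in V$ can be written as $r=\sum_i z_i$ with $z_i\in W_i$, where $z_i(x)$ lies between $0$ and $r(x)$ at every node and $\sum_i\|z_i\|^2\le C_1^2\|r\|^2$.

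*Assumption 2.* For all $w_{ij}\in V$ and $y_i,z_i\in W_i$,
$$\sum_{i,j}|\langle F'(w_{ij}+y_i)-F'(w_{ij}),z_j\rangle|\le C_2\Big(\sum_i\|y_i\|^2\Big)^{1/2}\Big(\sum_j\|z_j\|^2\Big)^{1/2}.$$

Assumption 2 is that of [3]. Assumption 1 is that of [3] with the earlier corrections set to zero, required for all obstacles. Neither depends on the order of the list. Since $\|r^+\|^2+\|r^-\|^2\le\|r\|^2$, it suffices to verify Assumption 1 for $r\ge0$, at the price of a factor $\sqrt2$.

Let $\nu$ be the maximum, over the nodes $x$, of the number of indices $i$ for which $W_i$ contains a function that is nonzero at $x$. Put
$$\Gamma=\frac{C_1C_2+L\sqrt{2\nu}}{\kappa}.$$
We call $W\subset V$ a *lattice subspace* if $v^+\in W$ for every $v\in W$.

**Theorem 3.1.** *Let (3.1) and Assumptions 1 and 2 hold, and let $u^0\in K$.*

*(a) For one obstacle and $\theta=1$, if $W_2,\dots,W_m$ are lattice subspaces, then*
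$$E_{n+1}\le\Big(1-\frac1{11\Gamma^2}\Big)E_n .$$

*(b) For one obstacle, $\theta=1$, arbitrary subspaces, and $n\ge1$,*
$$E_n\le\max\Big\{\Big(1-\frac1{12\Gamma^2}\Big)^{n/2}E_0,\ \frac{32\,\nu\,\|F'(u)\|_*^2}{\kappa\,n}\Big\}. \tag{3.2}$$

*(c) For one or two obstacles, $\theta<1$, and arbitrary subspaces,*
$$E_{n+1}\le\Big(1-\frac1{\Gamma^2+\theta^{-1}(1-\theta)^{1-\nu}}\Big)E_n .$$

If $\nu\ge2$ and $\theta=1/\nu$, the denominator in (c) is at most $\Gamma^2+3\nu\le3\Gamma^2$. The proof of the theorem is given in section 6.

## 4. Application to obstacle problems

In this section and the next,
$$F(v)=\tfrac12a(v,v)-f(v),\qquad a(v,w)=\int_\Omega\nabla v\cdot\nabla w\,dx .$$
Thus $\kappa$ and $L$ are independent of $h$. The constants $C$ and $c$ are independent of the mesh parameters, the load, and the obstacles.

### 4.1. Technical tools

Let $S_H\subset S_h$ belong to a quasi-uniform coarse mesh. For $r\in S_h$, let $I_H^\ominus r\in S_H$ take at each interior coarse node the minimum of $r$ over the adjacent coarse elements. We use the following properties of this operator, due to Tai [11]; see [3, (4.11)–(4.13) and Theorem 4.1]. For $r\ge0$,
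$$0\le I_H^\ominus r\le r,\qquad \|r-I_H^\ominus r\|_{L^2}\le c_dH|r|_1,\qquad |I_H^\ominus r|_1\le c_d|r|_1, \tag{4.1}$$
and $I_H^\ominus r$ does not decrease under nested refinement of the coarse mesh. Here $c_d^2$ equals $C$, $C(1+\log(H/h))$, and $CH/h$ for $d=1,2,3$, respectively.

### 4.2. Two-level methods

Cover $\Omega$ by subdomains of diameter $O(H)$ with overlap $\delta$, colored so that subdomains of one color are disjoint. Let $V_j$ consist of the functions in $S_h$ that vanish outside the subdomains of color $j$, and let $V_0=S_H$. As usual, we assume a subordinate partition of unity $\{\chi_j\}$ with $|\nabla\chi_j|\le C/\delta$.

**Theorem 4.1.** *Let the sweep be any list of $m$ of these spaces that contains each of them at least once. Then Theorem 3.1 applies with*
$$\Gamma\le C(m)\,c_d\,(1+H/\delta).$$

*Proof.* For $r\ge0$, put $z_0=I_H^\ominus r$ and $z_j=I_h(\chi_j(r-z_0))$, where $I_h$ is nodal interpolation. Assign zero to the repeated spaces. These functions are nonnegative and sum to $r$. The standard bound $|I_h(\chi_jv)|_1\le C(|v|_1+\delta^{-1}\|v\|_{L^2})$ and (4.1) give $C_1\le C(m)c_d(1+H/\delta)$. Moreover, $C_2\le Lm$ and $\nu\le m$. ∎

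The spaces $V_j$, $j\ge1$, are lattice subspaces. For one obstacle and a single coarse solve at the start of the sweep, part (a) therefore recovers the rate of [3]. For any fixed $\theta<1$, part (c) gives a rate of the same order for every sweep of bounded length.

### 4.3. Multilevel methods

Let $S_1\subset\dots\subset S_J=S_h$ arise by uniform refinement, with mesh sizes $h_k\simeq2^{-k}$.

**Theorem 4.2.** *Let the sweep consist of the spans of the individual nodal basis functions of all levels, each taken once, in any order. Suppose that there is one obstacle and $\theta=1$, or that there are two obstacles and $\theta=1/((d+1)J)$. Then*
$$E_{n+1}\le(1-c/M)E_n,\qquad M=J,\ J^2,\ h^{-1}\quad\text{for } d=1,2,3,$$
*where $c$ does not depend on the order.*

*Proof.* All the subspaces are lattice subspaces, and $\nu\le(d+1)J$.

We use Tai's decomposition. For $r\ge0$, put $r_0=0$, $r_J=r$, and $r_k=I_{h_k}^\ominus r$ for $0<k<J$. Expand $r_k-r_{k-1}\ge0$ in the nodal basis of $S_k$. By (4.1) and Poincaré's inequality, the squared norms of all the terms sum to at most
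$$C\sum_kh_k^{-2}\|r_k-r_{k-1}\|_{L^2}^2\le CM\|r\|^2 .$$
Hence $C_1^2\le CM$.

Let $\phi$ and $\psi$ be basis functions of levels $k\le l$. Then $|a(\phi,\psi)|\le C(h_l/h_k)^{d/2}\|\phi\|\|\psi\|$, and $a(\phi,\psi)=0$ if $\phi$ is affine on the support of $\psi$. Thus each $\phi$ interacts with at most $C(h_k/h_l)^{d-1}$ functions $\psi$, and each $\psi$ with at most $C$ functions $\phi$. By Schur's test, the $(k,l)$ block of the matrix of normalized absolute interactions has norm at most $C(h_l/h_k)^{1/2}$. Summing the geometric series gives $C_2\le C$.

Therefore $\Gamma^2\le CM$. Apply part (a) or (c) of Theorem 3.1, noting in the second case that $\theta^{-1}(1-\theta)^{1-\nu}\le3(d+1)J$. ∎

## 5. Examples of slow convergence

Let $\Omega=(0,1)^2$ and $\theta=1$. All meshes consist of equal squares cut by the diagonal in direction $(1,1)$, and the mesh size is the side of the squares. The stiffness matrix is then the five-point stencil with entries $4$ and $-1$.

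### 5.1. A second coarse correction

Let $H=1/N$, where $N\ge40$ is a multiple of $8$, and let $H/h$ be a multiple of $4$. Divide $\Omega$ into squares of side $8H$. Enlarge each by $\delta$, a multiple of $h$ with $h\le\delta\le H$. Color the squares with four colors according to the parities of their row and column. Let $D_j$ be the set of interior nodes lying in the open enlarged squares of color $j$. The space $V_j$ is spanned by the basis functions of these nodes.

**Theorem 5.1.** *Let $K=\{v\in S_h:v\ge0\}$ and $\varepsilon=2\cdot3^{-N^2/4}$. Consider any sweep of the spaces $V_0,\dots,V_4$ that begins with $V_0$, contains each of $V_1,\dots,V_4$ exactly once, and contains a further copy of $V_0$ between two colors. There are a load $f$ and an initial guess $u^0\in K$, $u^0\ne u$, such that*
$$E_n\ge(1-(n+1)\varepsilon)E_0,\qquad \|u^n-u\|_\infty\ge(1-n\varepsilon)\|u^0-u\|_\infty$$
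*whenever $(n+1)\varepsilon\le1$.*

In the example, the energy error is concentrated at a single contact node, and a subdomain solve containing that node would remove it. Each time, however, a coarse correction first moves the error to a node of another color.

**Choice of two colors.** The extra copy of $V_0$ divides the colors into an earlier and a later group. Some color $A$ of the first group and some color $B$ of the second differ in exactly one parity. Reflection in the diagonal preserves the meshes, so we may assume that they are horizontal neighbors.

Among the four squares nearest to the corner $(0,0)$, take the one of color $A$. Place the origin at its lower left corner and use $H$ as the unit of length. Then $\Omega\supset(0,N-8)^2$. The nodes in $[1,7]^2$ belong only to $D_A$, and those in $[9,15]\times[1,7]$ only to $D_B$. The symbol $h$ continues to denote the original fine mesh size.

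**Two coarse functions.** The boundary of the parallelogram with corners $(1,2)$, $(9,2)$, $(13,6)$, $(5,6)$ is a cycle of coarse edges. Delete the edge from $(2,2)$ to $(3,2)$ and the edge from $(11,6)$ to $(12,6)$. There remain a left path, through $P_A=(3,4)$, and a right path, through $P_B=(11,4)$.

We attach a long tail to the right path. The square grid
$$\{12,\dots,11+N/2\}\times\{7,\dots,6+N/2\}$$
lies inside $\Omega$ and has an even number $k=N^2/4$ of vertices. It therefore has a Hamiltonian cycle of horizontal and vertical edges. This cycle uses the edge from the corner $(12,7)$ to $(13,7)$. Deleting that edge leaves a path $t_1=(13,7),t_2,\dots,t_k=(12,7)$. We join it to $t_0=(13,6)$.

Define $\Phi,\Psi\in S_H$ by their values at the coarse vertices:

- $\Psi(x)=(-1)^{x_1}$ on the left path, and $\Psi=0$ elsewhere.
- $\Phi(x)=(-1)^{x_1}$ on the right path, $\Phi(t_j)=-(-1/3)^j$ on the tail, and $\Phi=0$ elsewhere.

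Consider also the fine nodes
$$Q_A=(\tfrac52,2),\qquad Q_B=\tfrac14(11,6)+\tfrac14(12,6)+\tfrac12(12,7).$$
The nodes $P_A,Q_A$ belong only to $D_A$, and $P_B,Q_B$ only to $D_B$. Define the *state* of $w\in S_h$ by
$$\sigma(w)=\big(2w(Q_A),\ 4w(Q_B),\ w(P_A),\ w(P_B)\big).$$
Since $\Phi(12,7)=-3^{-k}=-\varepsilon/2$, we have
$$\sigma(\Phi)=(-1,\,1-\varepsilon,\,0,\,-1),\qquad \sigma(\Psi)=(1,\,-1,\,-1,\,0). \tag{5.1}$$

Let $Z$ be the set of interior fine nodes at which $\Phi=\Psi=0$. On the diamond $\|x-P_A\|_{\ell^1}\le1$ we have $\Phi=0$ and $\Psi(x)=\|x-P_A\|_{\ell^1}-1$. The same holds around $P_B$ with $\Phi$ and $\Psi$ exchanged. Hence the nodes on the boundaries of both diamonds belong to $Z$.

**The data.** Put $Z'=Z\cup\{Q_A,Q_B\}$. Let $u=0$ on $Z'$, let $u=1$ at $P_A$ and $P_B$, and let $u=h^{-2}$ at all other interior nodes. Define
$$\lambda(v)=\Lambda\Big[(2-\varepsilon)v(Q_A)+4v(Q_B)+13\sum_{z\in Z}v(z)\Big],\qquad \Lambda=\frac{16}{\varepsilon h^4},$$
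and take $f=a(u,\cdot)-\lambda$. Since $\lambda(u)=0$,
$$F(w)-F(u)=\lambda(w)+\tfrac12a(w-u,w-u). \tag{5.2}$$
Thus $u$ is the solution and $F'(u)=\lambda$. By (5.1),
$$\lambda(\Phi)=\lambda(\Psi)=-\Lambda\varepsilon/2. \tag{5.3}$$

Call $w\in S_h$ *regular* if $w=0$ on $Z$, $\|w-u\|_\infty\le h^{-2}$, and $\sigma(w)\ge0$. Regular functions belong to $K$.

**Lemma 5.2.** *Let $w$ be regular with $w(P_B)=0$, and suppose that $w(P_A)=0$ or $w(Q_B)=0$. Then $w$ minimizes $F$ over $(w+V_0)\cap K$.*

*Proof.* Let $v\in V_0$ with $w+v\ge0$. Then $v\ge0$ on $Z$. Put
$$\xi=-v(P_B)\le0,\qquad\eta=-v(P_A),\qquad\zeta=\sum_{z\in Z}v(z),\qquad \tilde v=v-\xi\Phi-\eta\Psi .$$
The function $\tilde v$ equals $v$ on $Z$ and vanishes at $P_A$ and $P_B$.

We claim that $\|\tilde v\|_\infty\le2\zeta$. Interior coarse vertices outside the paths and the tail belong to $Z$, so the bound holds there. The remaining ones form two trees, which we root at $P_A$ and $P_B$. Consider a tree edge from $x$ to $y$, directed away from the root. It contains a node $z\in Z$, namely $\frac12(x+y)$ on the two paths and $\frac14x+\frac34y$ on the tail. Since $\tilde v$ is affine on the edge,
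$$|\tilde v(y)|\le|\tilde v(x)|+2v(z).$$
Different edges give different nodes $z$, so summing from the root proves the claim.

If $w(P_A)=0$, then $\eta\le0$. If $w(Q_B)=0$, then
$$0\le4v(Q_B)=(1-\varepsilon)\xi-\eta+4\tilde v(Q_B)\le-\eta+8\zeta .$$
In both cases $\eta\le8\zeta$, and therefore
$$\|v\|_\infty\le|\xi|+|\eta|+2\zeta\le-(\xi+\eta)+18\zeta .$$
Also $\lambda(\tilde v)\ge\Lambda(13\zeta-12\zeta)$. With (5.3) and $9\varepsilon\le1$, we obtain
$$\lambda(v)\ge\Lambda\Big[-\frac\varepsilon2(\xi+\eta)+\zeta\Big]\ge\frac{\Lambda\varepsilon}2\|v\|_\infty=8h^{-4}\|v\|_\infty .$$
There are fewer than $h^{-2}$ interior nodes, so $|a(w-u,v)|\le8h^{-4}\|v\|_\infty$. Hence $\langle F'(w),v\rangle\ge0$. ∎

For $w$ vanishing on $Z$ and a color $j$, define $T_jw=u+e'$ by the following discrete Dirichlet problem. The function $e'$ equals $w-u$ outside $D_j$ and vanishes on $D_j\cap Z'$. At each node of $D_j\setminus Z'$ it equals the mean of its four neighboring values.

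**Lemma 5.3.** *The map $T_A$ sets the first entry of the state to $0$ and the third to $1$. The map $T_B$ sets the second entry to $0$ and the fourth to $1$. The maps $T_j$ change the state in no other way. If $w$ is regular, then $T_jw$ is regular and minimizes $F$ over $(w+V_j)\cap K$.*

*Proof.* For $j=A$, we have $e'(Q_A)=0$. Moreover, $e'$ is discrete harmonic inside the diamond around $P_A$ and vanishes on its boundary, so $e'(P_A)=0$. The case $j=B$ is the same. The other entries belong to nodes outside $D_j$.

If $w$ is regular, the maximum principle gives $\|e'\|_\infty\le h^{-2}$, so $T_jw$ is regular. The nodal components of $F'(T_jw)$ vanish on $D_j\setminus Z'$. On $D_j\cap Z'$, where $T_jw=0$, they are at least $\Lambda-8h^{-2}>0$. These are the optimality conditions. ∎

*Proof of Theorem 5.1.* Let $u^0$ agree with $u$, except that $u^0(Q_A)=\frac12$ and $u^0(P_A)=0$. Its state is $(1,0,0,1)$. We first prescribe a sequence of functions, and then show that the algorithm produces it.

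At color $j$, apply $T_j$. At the very first coarse step, and at the first coarse step after each visit of $A$ or $B$, add the function indicated below, beginning with $t=1$:
$$
\begin{aligned}
(t,0,1-t,1)&\xrightarrow{\ \Phi+(1-t)\Psi\ }(0,t-\varepsilon,0,0)\xrightarrow{\ T_A\ }(0,t-\varepsilon,1,0)\\
&\xrightarrow{\ (t-\varepsilon)\Psi\ }(t-\varepsilon,0,1-t+\varepsilon,0)\xrightarrow{\ T_B\ }(t-\varepsilon,0,1-t+\varepsilon,1).
\end{aligned} \tag{5.4}
$$
At all other coarse steps, do nothing. There is a coarse step between $A$ and $B$, and another between $B$ and the next visit of $A$. By (5.1) and Lemma 5.3, the states therefore follow (5.4), and each cycle replaces $t$ by $t-\varepsilon$. All functions in the sequence vanish on $Z$, and the states are nonnegative as long as $t\ge\varepsilon$.

To prove regularity, we bound the error $e=w-u$ by a barrier. In the original coordinates of the unit square, let
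$$b(x)=4h^{-2}x_1(1-x_1).$$
Then $0\le b\le h^{-2}$. At interior nodes, $b\ge4$ and the mean of the four neighboring values is $b-2$. We show by induction that $|e|\le b$ throughout the sequence.

If $|e|\le b$ before $T_j$ is applied, the maximum principle gives $|e|\le b$ afterwards. At each node of $D_j$ the new error is zero or a mean of neighboring values, so in fact $|e|\le b-2$ on $D_j$. At most two nonzero coarse corrections occur before color $j$ is visited again, and each has maximum norm at most $1$. They therefore preserve $|e|\le b$ on $D_j$. Before a node is first reached by a color, its error is at most $1+3\le b$, since the first sweep has at most three nonzero coarse corrections. The sets $D_j$ cover all interior nodes, which completes the induction.

Thus all functions in the sequence are regular. After every coarse step, including those that do nothing, the state has the second or the fourth form in (5.4). Lemmas 5.2 and 5.3 show that each prescribed step is the unique minimizer in (2.2). The sequence is therefore the one produced by the algorithm.

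After $n$ sweeps, the state has the first or the second form in (5.4), with $t=1-n\varepsilon$. By (5.2),
$$E_n\ge\lambda(u^n)\ge\Lambda(1-(n+1)\varepsilon),\qquad E_0=\Lambda(1-\varepsilon/2)+\tfrac52\le\Lambda . \tag{5.5}$$
Finally, $u(P_A)-u^n(P_A)\ge1-n\varepsilon$ and $\|u^0-u\|_\infty=1$. ∎

Extra copies of $V_0$ before the first color or after the last one cannot increase the contraction factor of a sweep. Hence, on these meshes with $H/h$ and $H/\delta$ fixed, a sweep that begins with $V_0$ and visits each color once has a uniform rate *if and only if* no coarse solve separates two colors.

**Corollary 5.4.** *Fix a sweep as in Theorem 5.1, and let $H/h=4$ and $\delta=H$. Then $\Gamma$ and $\nu$ are bounded independently of $N$. Nevertheless, for the above problem and $n=\lfloor1/(4\varepsilon)\rfloor$,*
$$E_n\ge\frac{E_0}2\qquad\text{and}\qquad E_n\ge\frac{c\,\|F'(u)\|_*^2}{n(\log n)^{9/2}} .$$
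*Thus the power of $n$ in (3.2) cannot be improved uniformly in the mesh.*

*Proof.* The first assertion follows from Theorem 4.1. By (5.5), $E_n\ge\Lambda/2\ge E_0/2$. Summation along a mesh line gives $\|v\|_\infty\le h^{-1/2}\|v\|$, so $\|\lambda\|_*\le13\Lambda h^{-5/2}$. Hence
$$\|\lambda\|_*^2/n\le C\Lambda^2\varepsilon h^{-5}\le C\Lambda h^{-9}.$$
It remains to note that $h^{-2}=64k\le C\log n$. ∎

### 5.2. Multilevel relaxation with two obstacles

The restriction to one obstacle in Theorem 3.1(a) is necessary, even for a natural order. Let $h_k=2^{-k}$ for $1\le k\le J$, with $J\ge3$. Sort the basis functions of all levels by the first coordinate of their center, then by the second, and then from coarse to fine. With one obstacle, Theorem 4.2 shows that $O(\log^2(1/h))$ sweeps reduce the error by a fixed factor.

**Proposition 5.5.** *For this order and $\theta=1$, there are a problem with two obstacles and an initial guess $u^0\neq u$ such that $E_n\ge\frac12(1-8h)^nE_0$ for all $n$.*

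*Proof.* Let $P=(\frac34-h,\frac12)$ and $Q=(\frac34,\frac12)$. Take
$$K=\{v:v(P)\ge0,\ v(Q)\le0\},\qquad F(v)=\tfrac12a(v,v)+v(P)-v(Q).$$
Then $u=0$. Let $u^0(P)=t=h^2/4$, with $u^0=0$ at the other nodes. Since $E_0=t+2t^2<h^2/2$ and the energy decreases, all intermediate iterates satisfy $|w|_1<h$. Thus $|a(w,\phi)|<2h$ for every basis function $\phi$.

A basis function that is nonzero at $P$ or $Q$ is centered on the line $x_2=\frac12$, either to the left of $Q$ or at $Q$. In the first case $\phi(P)-\phi(Q)\ge2h$. The derivative of $F$ along $\phi$ is then positive at the new iterate, which forces $w(P)=0$. In the second case $\phi(Q)-\phi(P)\ge2h$, which likewise forces $w(Q)=0$.

All functions of the first kind precede those of the second. Consequently, only the first function of each kind changes the values at $P$ and $Q$. These are the level-one function and the level-two function centered at $Q$. Their values at $(P,Q)$ are $(\frac12+2h,\frac12)$ and $(1-4h,1)$, respectively. One sweep therefore acts on $(w(P),w(Q))$ by
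$$(s,0)\mapsto\Big(0,-\frac{s}{1+4h}\Big)\mapsto\Big(\frac{1-4h}{1+4h}\,s,\ 0\Big).$$
Hence $E_n\ge u^n(P)\ge t(1-8h)^n$, while $E_0\le2t$. ∎

## 6. Proof of Theorem 3.1

Fix one sweep, and write
$$\Delta=E_n-E_{n+1},\qquad S^2=\sum_i\|e_i\|^2,\qquad\gamma_i=-\langle F'(w_i),e_i\rangle,\qquad\lambda=F'(u).$$
The optimality condition for (2.2) is
$$\langle F'(w_i),v-e_i\rangle\ge0\quad\text{for all } v\in W_i\text{ with } w_{i-1}+\theta^{-1}v\in K. \tag{6.1}$$
Taking $v=0$ gives $\gamma_i\ge0$. Strong convexity gives $F(w_{i-1})-F(w_i)\ge\gamma_i+\frac\kappa2\|e_i\|^2$, and so
$$\sum_i\gamma_i+\frac\kappa2S^2\le\Delta. \tag{6.2}$$
By telescoping and Assumption 2, for $l\in\{0,1\}$ and any $z_i\in W_i$,
$$\sum_{i=1}^m|\langle F'(w_i)-F'(w_l),z_i\rangle|\le C_2S\Big(\sum_i\|z_i\|^2\Big)^{1/2}. \tag{6.3}$$

Let $v_i\in W_i$. On any edge, at most $2\nu$ of the $v_i$ are nonconstant. By the Cauchy–Schwarz inequality,
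$$|q(x)-q(y)|\le\sum_i|v_i(x)-v_i(y)|\ \text{ on all edges}\quad\Longrightarrow\quad\|q\|^2\le2\nu\sum_i\|v_i\|^2. \tag{6.4}$$
Applied to the decomposition in Assumption 1, this shows that $1\le\sqrt{2\nu}\,C_1$. Since $L\ge\kappa$, it follows that
$$\Gamma^2\ge2\nu\ge2,\qquad C_2\le\kappa\cdot\frac{C_1C_2}\kappa\cdot\frac{L\sqrt{2\nu}}\kappa\le\frac{\kappa\Gamma^2}4. \tag{6.5}$$

**An estimate common to (a) and (b).** We decompose the error of the lower envelope of the iterates, which makes the decomposition feasible at every step. Put
$$\underline w=\min(w_1,\dots,w_m)\in K,\qquad p=w_1-\underline w=\max_{1\le i\le m}\Big(-\sum_{j=2}^ie_j\Big).$$
By (6.4), $\|p\|\le\sqrt{2\nu}\,S$.

Decompose $r=\underline w-u=\sum_iz_i$ by Assumption 1. Then
$$w_i-z_i\ge\underline w-z_i\ge\min(\underline w,u)\ge\alpha .$$
Since $\beta\equiv+\infty$ and $\theta=1$, we may take $v=e_i-z_i$ in (6.1). This gives $\langle F'(w_i),z_i\rangle\le0$. By (6.3) with $l=1$ and (3.1),
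$$\langle F'(\underline w),r\rangle\le C_1C_2S\|r\|+L\|p\|\|r\|\le\kappa\Gamma S\|r\|.$$
The optimality of $u$, strong convexity, and (6.2) now give
$$\frac\kappa2\|r\|^2\le F(\underline w)-F(u)\le\kappa\Gamma S\|r\|-\frac\kappa2\|r\|^2\le\frac\kappa2\Gamma^2S^2\le\Gamma^2\Delta. \tag{6.6}$$
In particular, $\|w_1-u\|\le\|r\|+\|p\|\le2\Gamma S$. Therefore
$$|\langle F'(w_1)-\lambda,q\rangle|\le2L\sqrt{2\nu}\,\Gamma S^2\le4\Gamma^2\Delta\qquad\text{whenever }\|q\|\le\sqrt{2\nu}\,S. \tag{6.7}$$
We also have $F(w_0)-F(w_1)\le\Delta$ and, by convexity, $F(w_1)-F(\underline w)\le\langle F'(w_1),p\rangle$. Combining these with (6.6) and (6.7) yields
$$E_n\le6\Gamma^2\Delta+\langle\lambda,p\rangle. \tag{6.8}$$

**Proof of (a).** Put $q=\sum_{i\ge2}e_i^-$. Then $0\le p\le q$, and $\|q\|\le\sqrt{2\nu}\,S$ by (6.4). With one obstacle, $\lambda$ is nonnegative on nonnegative functions. Thus $\langle\lambda,p\rangle\le\langle\lambda,q\rangle$.

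For $i\ge2$ we have $e_i^-\in W_i$ and $w_{i-1}-e_i^-=\min(w_{i-1},w_i)\in K$. Taking $v=-e_i^-$ in (6.1) gives $\langle F'(w_i),e_i^-\rangle\le\gamma_i$. By (6.7), (6.3), (6.2), and (6.5),
$$\langle\lambda,q\rangle\le4\Gamma^2\Delta+C_2S^2+\sum_i\gamma_i\le5\Gamma^2\Delta .$$
So (6.8) becomes $E_n\le11\Gamma^2\Delta$, which is (a).

**Proof of (b).** By (6.2), $\langle\lambda,p\rangle\le R\sqrt\Delta$, where $R^2=4\nu\|\lambda\|_*^2/\kappa$. We may assume that the errors under consideration are positive. By (6.8), each sweep satisfies
$$E_n\le12\Gamma^2\Delta\qquad\text{or}\qquad E_n^2\le4R^2\Delta .$$
In the first case the error is multiplied by at most $1-1/(12\Gamma^2)$. In the second case its reciprocal increases by at least $\Delta/E_n^2\ge1/(4R^2)$. The error never increases, and one of the two cases occurs in at least half of the first $n$ sweeps. This proves (3.2).

**Proof of (c).** Decompose $r=w_0-u=\sum_iz_i$ by Assumption 1. Then $w_0-z_i\in K$ for every $i$. Each correction preserves at least the fraction $1-\theta$ of the distance to either obstacle. If $z_i(x)\neq0$, at most $\nu-1$ corrections have changed the value at $x$ before step $i$. Hence
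$$w_{i-1}-(1-\theta)^{\nu-1}z_i\in K .$$
Put $\tau=\theta(1-\theta)^{\nu-1}$. Taking $v=-\tau z_i$ in (6.1) gives $\langle F'(w_i),z_i\rangle\le\gamma_i/\tau$. By strong convexity, (6.3) with $l=0$, and (6.2),
$$E_n\le\langle F'(w_0),r\rangle-\frac\kappa2\|r\|^2\le\frac\Delta\tau+C_1C_2S\|r\|-\frac\kappa2\|r\|^2\le\Big(\frac1\tau+\Gamma^2\Big)\Delta .$$
This is (c). ∎
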